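# How Many Test Locations Does It Take to Show Where a Conditional Model Fails?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpretable goodness-of-fit test of a conditional density model $p(\mathbf y|\mathbf x)$ accompanies each rejection with $J$ covariate values, offered as places where the model fits poorly. We call such a test *honest* if it is unlikely to reject while the model is correct at all of these values. For $s$-Hölder misfit and an unknown covariate density bounded above and below, we prove that the minimax separation rate of honest tests is, for every $J$,
$$J^{-1/2}\big(n\sqrt{\log n}\big)^{-\frac{2s}{4s+2d_x+d_y}}+n^{-\frac{2s}{4s+d_x+d_y}}.$$
Our optimal test needs no normalizing constant. For arbitrary covariate distributions one more term appears, which we determine up to a logarithm. We also show that 1) fewer than $n^{0.172}$ locations suffice to reach the detection limit honestly, in every dimension; 2) optimizing locations and validating them on held-out data requires polynomially more, and nearly $n$ in high dimension; and 3) without any smoothness, every testable family of alternatives has an honest test with $O(\sqrt n)$ locations, which is the best possible order.

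## 1 INTRODUCTION

Conditional density models are used throughout statistics and machine learning to describe how a response varies with a covariate. When such a model is rejected, its user wants to know for which covariate values it is wrong. This paper determines how much data is needed to answer that question reliably.

Nonparametric tests of conditional models go back to Andrews (1997) and Zheng (2000). Jitkrittum, Kanagawa and Schölkopf (2020) gave two kernel tests that apply to unnormalized models, and Matteucci and Kalinke (2026) extended the first to general domains. The second, the Finite Set Conditional Discrepancy (FSCD), returns a few *test locations* as evidence, following Jitkrittum et al. (2016, 2017). The guarantees for these tests concern the decision to reject. They do not say that the model is wrong at a returned location.

A second line of work studies the smallest detectable departure (Ingster and Suslina, 2003; Guerre and Lavergne, 2002), including for Stein tests (Schrab et al., 2022; Hagrass et al., 2026). It asks for no locations. Local diagnostics (Dümbgen and Spokoiny, 2001; Kim et al., 2019; Zhao et al., 2021) do give locations, and judge each one by the misfit estimated there.

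A third line, in multiple testing, supplies the guarantee that we use: a reported set should contain at least one true discovery (Goeman and Solari, 2011). Credible sets in genetic fine mapping are its Bayesian counterpart (Wang et al., 2020). For singletons it is closely related to consonance (Gabriel, 1969). Ebrahim et al. (2026) use closed testing to attribute the misfit of a logistic model to one of four components. We know of no minimax theory relating the size of the reported set to the power of a nonparametric test.

Our first result (Section 3) gives this relation up to constants, for all $J$. Naming one location is polynomially harder than detection. Allowing $J$ locations gains a factor $\sqrt J$ in every dimension, until the detection limit is reached. The optimal test certifies from the whole sample that there is enough misfit, and then draws its locations at random with weights that favor local evidence. We prove that selecting locations first and validating them afterwards is polynomially worse.

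Our second result (Section 4) assumes no smoothness. Whenever $n$ observations suffice to detect a family of alternatives, $O(n)$ observations suffice to do so honestly with $O(\sqrt n)$ locations.

## 2 BACKGROUND

### 2.1 TESTS THAT RETURN LOCATIONS

The data are i.i.d. pairs $(\mathbf x_i,\mathbf y_i)$, $i\le n$, with $\mathbf x_i\sim r_x$ and $\mathbf y_i\sim r(\cdot|\mathbf x_i)$. The null hypothesis is $r=p$, with $r_x$ unspecified. Jitkrittum et al. (2020) smooth a Stein feature $\xi_p$ over the covariate with a kernel $k$, obtaining $G(\mathbf v)=\mathbb E[k(\mathbf x,\mathbf v)\xi_p(\mathbf x,\mathbf y)]$. The FSCD averages $\|G(\mathbf v)\|^2$ over a set $V$ of $J$ points. The set is either drawn at random or optimized on a training split. The rejection threshold is calibrated under the global null.

### 2.2 MINIMAX SEPARATION

The separation rate of a test is the smallest distance from the null beyond which it is uniformly powerful. For a fully specified density on $[0,1]^{d_x+d_y}$ and $s$-Hölder departures, the optimal $L^2$ rate is (Ingster and Suslina, 2003)
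$$\rho_n:=n^{-2s/(4s+d_x+d_y)}.$$
We call $\rho_n$ the detection limit.

## 3 THE MINIMAX RATE WITH $J$ LOCATIONS

Complete proofs of all statements are in Appendix A.

**Problem setting.** Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$, with $d_x,d_y\ge1$. The model is any measurable conditional density with $1/B\le p\le B$. Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$. We assume that the misfit $g=r-p$ is $s$-Hölder on $\mathcal X\times\mathcal Y$: its derivatives of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. The local and global discrepancies are
$$\Delta(\mathbf x)^2=\int g(\mathbf x,\mathbf y)^2\,d\mathbf y,\qquad \|\Delta\|^2=\mathbb E_{\mathbf x\sim r_x}\Delta(\mathbf x)^2 .$$
Let $\mathcal P_{\rm all}$ be the class of such pairs $(r_x,r)$ with $r_x$ arbitrary. In $\mathcal P_{\rm reg}$, $r_x$ has a density between $1/B$ and $B$. In $\mathcal P_{\rm unif}$, it is uniform.

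A *$J$-location test* is a possibly randomized rule that returns a set $V\subset\mathcal X$ with $|V|\le J$. It rejects when $V\neq\emptyset$. Fix $\alpha\in(0,1/2)$. The test is *$\delta$-honest* over a class if, for every member,
$$\mathbb P\big(V\ne\emptyset\ \text{ and }\ \Delta(\mathbf v)\le\delta\text{ for all }\mathbf v\in V\big)\le\alpha .$$
*Honest* means $0$-honest. The test *detects $\varepsilon$* if it rejects with probability at least $1-\alpha$ for every member with $\|\Delta\|\ge\varepsilon$.

Unless stated otherwise, constants $c,C$ and the meaning of "large $n$" depend only on $s,L,B,d_x,d_y,\alpha$.

**Rationale.** An honest test has level $\alpha$. Honesty also constrains the test under the alternative, where it rules out rejecting correctly while pointing only to places where the model is right. In Theorem 1 the lower bound uses this weakest form. The upper bounds guarantee a location whose misfit is comparable to the separation rate. Define
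$$\tau_n:=\big(n\sqrt{\log n}\big)^{-2s/(4s+2d_x+d_y)},\qquad \varepsilon_{n,J}:=\frac{\tau_n}{\sqrt J}+\rho_n .$$

**Theorem 1 (Minimax rate).** *There are $c,C>0$ such that the following hold for all large $n$, all $J\ge1$ and every model $p$.*

1. *No $J$-location test is honest and detects $c\,\varepsilon_{n,J}$ over $\mathcal P_{\rm unif}$.*
2. *Some $J$-location test is $c\,\varepsilon_{n,J}$-honest and detects $C\varepsilon_{n,J}$ over $\mathcal P_{\rm reg}$.*
3. *Statement 2 holds over $\mathcal P_{\rm all}$ with $\varepsilon_{n,J}+n^{-s/d_x}$ in place of $\varepsilon_{n,J}$.*

*The tests in 2 and 3 return observed covariates, and use $p(\cdot|\mathbf x)$ only up to normalization.*

*Proof (sketch).* Misfit of amplitude below $\tau_n$ changes the posterior odds of every small region by a bounded factor. If it occupies a fraction $c/J$ of the regions, any $J$ points are likely to miss it. Conversely, we construct weights on the sample that give mass $O(1)$ to well-fitted points and mass at least $c\|\Delta\|^2/\tau_n^2$ to the others. Then $J$ random draws succeed once $J\|\Delta\|^2/\tau_n^2$ is large. A separate global test certifies this last condition. ∎

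The extra term in statement 3 is negligible for all $J$ when $d_x\le4s+d_y$. It is also negligible in every dimension when $J$ is fixed. In these cases the rate is exact with no assumption on $r_x$. Equating the two terms of $\varepsilon_{n,J}$ gives the number of locations at which honesty costs nothing in rate.

**Corollary 2.** *Over $\mathcal P_{\rm reg}$, honest tests detect a constant multiple of $\rho_n$ if and only if $J$ is at least of order*
$$(\tau_n/\rho_n)^2=n^{e}(\log n)^{-\frac{2s}{4s+2d_x+d_y}},\qquad e=\frac{4sd_x}{(4s+d_x+d_y)(4s+2d_x+d_y)} .$$
*Moreover $e<3-2\sqrt2<0.172$ for all $s,d_x,d_y$.*

The last claim holds because $e<1/(3+2u+1/u)$ with $u=d_x/(4s)$. The extra term for $\mathcal P_{\rm all}$ cannot be improved by more than a logarithmic factor.

**Proposition 3.** *For each $\kappa>0$ there is $c_\kappa>0$ with the following property for all sufficiently large $n$. If $0<\varepsilon\le c_\kappa(n\log^2n)^{-s/d_x}$, then no test, with any number of locations, is $\kappa\varepsilon$-honest and detects $\varepsilon$ over $\mathcal P_{\rm all}$.*

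### 3.1 AN OPTIMAL TEST

**Features.** Draw $\mathbf y_i'\sim p(\cdot|\mathbf x_i)$ independently. For any fixed $\mathbf y_0$ we have $p(\mathbf y|\mathbf x)\le B^2p(\mathbf y_0|\mathbf x)$. Rejection sampling therefore needs at most $B^4$ uniform proposals on average, and no normalizer.

For a power of two $H$, divide $\mathcal X$ into *cells* and $\mathcal Y$ into *bins*, both cubes of side $1/H$. Let $\phi:\mathcal Y\to\mathbb R^m$, with $m=m_H\asymp H^{d_y}$, list a bin-by-bin orthonormal basis of the piecewise polynomials of degree at most $\ell$. Put
$$\xi_i=\phi(\mathbf y_i)-\phi(\mathbf y_i'),\qquad f(\mathbf x)=\int\phi(\mathbf y)g(\mathbf x,\mathbf y)\,d\mathbf y,\qquad t=t_H=AH^{-s},$$
where $A$ is a large constant. Then $\mathbb E[\xi_i|\mathbf x_i]=f(\mathbf x_i)$.

**Replicates.** Each covariate may be observed only once, so we construct approximate repeated observations. Let $\psi(\mathbf x)\in\mathbb R^D$ list the monomials of degree at most $\ell$. In each cell, choose sample points whose vectors $\psi(\mathbf x_i)$ form a maximum-volume basis of the span of all such vectors in the cell. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Call these points layer 1, remove them, and repeat to obtain layers $2,3,\dots$, each with at most $D$ points.

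If a sample point $\mathbf v$ lies in a later layer than $l$, Cramer's rule gives $\psi(\mathbf v)=\sum_{i\in\text{layer }l}c_i\psi(\mathbf x_i)$ with $|c_i|\le1$. The $l$-th *replicate* at $\mathbf v$ is
$$\zeta_l=\sum_{i\in\text{layer }l}c_i\xi_i .$$

**Weights.** Let $H_1$ be the largest power of two not exceeding $\tau_n^{-1/s}$. Call $H\le H_1$ *fine* if $H\ge H_1/\log n$, and *coarse* otherwise. Set
$$M_H=\frac{\sqrt m}{t^2\sqrt{\log n}}\ \ \text{(fine)},\qquad M_H=\frac{20\sqrt m\log n}{t^2}\ \ \text{(coarse)}.$$
A *probe* is a sample point whose layer number $M$ is a power of two, including $M=1$. Its score is $\Gamma=1$ if $M\le M_H$. Otherwise $M\ge8$ for large $n$, and with $R=M/4$ we define
$$U=\frac{\sum_{l\ne l'\le R}\langle\zeta_l,\zeta_{l'}\rangle}{R(R-1)},\qquad S=\sum_{l\le R}\zeta_l,\qquad \kappa=\frac{\gamma\sqrt{\log n}}{R\sqrt m},\qquad z=\kappa R^2t^2,$$
$$\Lambda=\mathbf 1_{\mathcal G}\,e^{-z/4}\prod_{l=R+1}^{2R}\big(1+\kappa\langle S,\zeta_l\rangle\big),\qquad \Gamma=\mathbf 1\Big\{U\ge\frac{t^2}4+\frac{\sqrt m\log n}M\Big\}+\mathbf 1\{H\text{ fine}\}\,\Lambda .$$
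Here $\mathcal G$ is the event that $\|S\|^2\le A'Rm$ and $4D\kappa\sup_{\mathbf y}|\langle S,\phi(\mathbf y)\rangle|\le1$. The constant $A'$ is large and $\gamma$ is small. On $\mathcal G$ every factor of the product lies in $[1/2,3/2]$. The statistic $\Lambda$ is a multiplicative version of a cross U-statistic (Kim and Ramdas, 2024), and it produces the logarithmic gain in $\tau_n$. The weight of $\mathbf x_i$ is
$$w_i=\frac1n+\frac1{n\tau_n^2}\sum_{H\le H_1:\ \mathbf x_i\text{ is a probe}}Mt^2\,\Gamma .$$

**Proposition 4 (Weights).** *Suppose $\rho_n\le\varepsilon\le\|\Delta\|$. Let $W_-$ be the total weight of the points with $\Delta(\mathbf x_i)\le\min(\varepsilon/2,\tau_n)$, and let $W_+$ be the remaining weight. Uniformly over $\varepsilon$ and $\mathcal P_{\rm all}$,*
$$\mathbb E W_-\le C,\qquad \mathbb P\big(W_+\ge c\,\varepsilon^2/\tau_n^2\big)\to1 .$$

**Proposition 5 (Global test).** *Let $\varepsilon\ge C\rho_n$ for $\mathcal P_{\rm reg}$, or $\varepsilon\ge C(\rho_n+n^{-s/d_x})$ for $\mathcal P_{\rm all}$. For large $n$, a test based on $(\mathbf x_i,\mathbf y_i,\mathbf y_i')_{i\le n}$ distinguishes $\|\Delta\|\le\varepsilon/(4B)$ from $\|\Delta\|\ge\varepsilon$ with both errors at most $\alpha$.*

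**The test.** Run the global test. If it decides that $\|\Delta\|$ is large, return $J$ covariates drawn independently with probabilities proportional to $w_i$. Otherwise return $\emptyset$.

### 3.2 OPTIMIZING AND THEN VALIDATING LOCATIONS

The protocol of the FSCD suggests another route to honesty. A *select-then-validate* test uses one part of the sample to choose $V$ and a test for the other part. Whatever the first part is, the chosen test must have level $\alpha$ under every member of the class with $\Delta=0$ on $V$. The set $V$ is returned if that test rejects. Such procedures are honest, but they need many more locations.

**Theorem 6.** *For each $K>0$ there is $c_K>0$ such that, for all sufficiently large $n$, every select-then-validate test that detects $K\rho_n$ over $\mathcal P_{\rm unif}$ has*
$$J\ge c_K\min\big(n,\ n^{2d_x/(4s+d_x+d_y)}\big)/\log^2n .$$

This exponent is more than twice the one in Corollary 2. Take $s=1$ and $d_x=d_y=2$, the dimensions of the taxi example in Jitkrittum et al. (2020). Up to logarithms, the optimal test needs $n^{1/10}$ locations, while validation needs at least $n^{1/2}$.

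## 4 HONEST LOCATIONS WITHOUT SMOOTHNESS

Now let $\mathcal X$ and $\mathcal Y$ be arbitrary $\sigma$-finite measure spaces, let $p>0$, and let $\mathcal P$ contain all pairs of densities $(r_x,r)$. Honesty now means that, with probability at most $\alpha$, $V$ is nonempty and $r(\cdot|\mathbf v)=p(\cdot|\mathbf v)$ a.e. for every $\mathbf v\in V$.

**Theorem 7.** *Let $\mathcal A\subset\mathcal P$ be arbitrary and let $\eta=\alpha/4$. Suppose that a test on $n$ observations has type I error at most $\eta^2$ for every $r_x$, and type II error at most $\eta^2$ on $\mathcal A$. Then there is a test on $n$ observations, with $J=\lceil\eta^{-5/4}\sqrt{2n}\,\rceil$ locations, that is honest over all of $\mathcal P$ and has power at least $1-\alpha$ on $\mathcal A$. The order $\sqrt n$ cannot be reduced.*

*Proof (sketch).* Fix a prior on $\mathcal A$ and multiply its predictive likelihood ratios $e_i$ until the product is large. Flag observation $i$ with probability $(1-1/e_i)_+$. The product, set to zero when a misfitted covariate is flagged, is a supermartingale under every distribution. A large product therefore certifies the flagged set. A Hellinger bound shows that this set has size $O(\sqrt n)$, and the minimax theorem removes the prior. ∎

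Majority voting turns errors $1/3$ into errors $\eta^2$ at a constant-factor cost in $n$. The flags are the disagreements of the sequential coupling used by Marton (1986) to prove concentration inequalities.

## 5 CONCLUSION

We have determined how the power of an interpretable conditional goodness-of-fit test depends on the number of locations it may report. Several questions remain. The test of Section 3 uses $s$, $L$ and $B$. The lower bound in Theorem 7 shows that some regularity must be assumed when $J\ll\sqrt n$, but the cost of adapting to $s$ is open. A logarithmic gap remains in the term $n^{-s/d_x}$, and we have not shown this term to be necessary for $0$-honesty. Theorem 7 is an existence result and gives no efficient algorithm.

# Supplementary

## A PROOFS

We begin with two lemmas, the first of which is standard. Throughout, $n$ is large, so that $\rho_n\le\tau_n$ and $n^{-s/d_x}\le\tau_n$. All $o(1)$ terms are uniform.

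**Lemma 8.** *Let $\zeta_i\in\mathbb R^m$ be independent, with means $f_i$ and covariances at most $\sigma^2I$. If $W$ is symmetric with zero diagonal, then*
$$\operatorname{Var}\sum_{i,j}W_{ij}\langle\zeta_i,\zeta_j\rangle\le2\sigma^4m\|W\|_F^2+4\sigma^2\|W\|_{\rm op}^2\sum_i\|f_i\|^2 .$$

*Proof.* Center the $\zeta_i$. The quadratic terms are uncorrelated across unordered pairs, and each centered inner product has variance at most $\sigma^4m$. They are also uncorrelated with the linear part $2\sum_i\langle\zeta_i-f_i,\sum_jW_{ij}f_j\rangle$, which gives the second term. ∎

The features have the following properties.

- We have $\|\phi(\mathbf y)\|^2\le Cm$, and $\langle\phi(\mathbf y),\phi(\tilde{\mathbf y})\rangle=0$ for points in different bins.
- Since $p,r\le B+L$, we have $\mathbb E[\langle h,\xi_i\rangle^2|\mathbf x_i]\le C\|h\|^2$ for all $h$.
- By Pythagoras and Taylor expansion in $\mathbf y$, $0\le\Delta(\mathbf x)^2-\|f(\mathbf x)\|^2\le CH^{-2s}$.
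- By Taylor expansion in $\mathbf x$, on each cell $f$ is within $CH^{-s}$ of an $\mathbb R^m$-valued polynomial of degree at most $\ell$.

**Lemma 9.** *For a sufficiently large constant $A\ge\max(10,L)$, the following hold given the covariates.*

1. *$\Delta(\mathbf x)-t/10\le\|f(\mathbf x)\|\le\Delta(\mathbf x)$ for all $\mathbf x$.*
2. *The replicates at $\mathbf v$ are independent. Their means $f_l$ satisfy $\|f_l-f(\mathbf v)\|\le t/10$. Also $\|\zeta_l\|\le C\sqrt m$ and $\mathbb E\langle h,\zeta_l\rangle^2\le C\|h\|^2$.*
3. *If a cell contains $N\ge1$ sample points with $\Delta\ge2Dt$, then each of its first $\lceil N/D\rceil$ layers contains a point with $\Delta\ge t$.*

*Proof.* Claims 1 and 2 follow from the listed properties, since the layers are disjoint and the at most $D$ coefficients $c_i\in[-1,1]$ reproduce polynomials. For claim 3, one of the $N$ points, say $\mathbf v$, has layer number at least $\lceil N/D\rceil$. For each earlier layer $l$,
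$$2Dt-t/5\le\|f_l\|\le D\max_{i\in\text{layer }l}\Delta(\mathbf x_i).\qquad∎$$

### A.1 PROOF OF PROPOSITION 4

Condition on the covariates until Step 3. At fine resolutions, $t$ and $1/m$ are bounded by a negative power of $n$. Lemma 8 gives
$$\operatorname{Var}U\le C\big(m/M^2+\max_l\|f_l\|^2/M\big).\tag{1}$$

**Step 1: well-fitted probes.** Consider a probe with $\Delta(\mathbf v)\le\tau_n$ and $M>M_H$. Since $\tau_n\le t/10$, all its replicates have $\|f_l\|\le t/5$. Thus $\mathbb EU\le t^2/25$, and by (1) the indicator involving $U$ has mean at most
$$C\,\frac{m+Mt^2}{(Mt^2+\sqrt m\log n)^2}.$$
Multiplying by $Mt^2$ and summing over powers of two $M\le n$ gives at most $C(\sqrt m/\log n+\log n)$.

If $H$ is fine, put $h=\kappa\sum_{l=R+1}^{2R}f_l$. Conditioning on $S$ gives $\mathbb E\Lambda\le e^{-z/4}\,\mathbb Ee^{\langle S,h\rangle}$. We have $\|h\|\le\kappa Rt/5=\gamma t\sqrt{\log n}/(5\sqrt m)$, so $\|h\|=o(t)$ and $|\langle\zeta_l,h\rangle|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
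$$\mathbb Ee^{\langle S,h\rangle}\le\exp\big(R\|h\|(t/5+C\|h\|)\big)\le e^{z/20}.$$
Hence $\mathbb E\Lambda\le e^{-z/5}$. Now $Mt^2=4z\sqrt m/(\gamma\sqrt{\log n})$, and $z$ doubles with $M$. So the sum of $Mt^2e^{-z/5}$ over $M$ is at most $C\sqrt{m/\log n}$.

The layers with $M\le M_H$ contribute at most $2DM_Ht^2$. Altogether, the expected sum of $Mt^2\Gamma$ over the well-fitted probes of one cell is at most $C\sqrt{m/\log n}$ if $H$ is fine, and $C\sqrt m\log n$ if $H$ is coarse. Sum over the $H^{d_x}$ cells and over $H$. Since $d_x+d_y/2\ge3/2$, the total is at most
$$C\frac{H_1^{d_x+d_y/2}}{\sqrt{\log n}}+C\Big(\frac{H_1}{\log n}\Big)^{d_x+d_y/2}\log n\le Cn\tau_n^2 .$$
This proves $\mathbb EW_-\le C$.

**Step 2: misfitted probes.** We claim that each probe with $\Delta(\mathbf v)\ge t$ admits a variable $0\le\Gamma'\le\Gamma$, depending only on the responses in its cell, such that
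$$\mathbb E\Gamma'\ge\tfrac14,\qquad \operatorname{Var}(Mt^2\Gamma')\le C\,Mt^2\sqrt m\;n^{C\gamma^2}\log n .\tag{2}$$
The constant in the exponent does not depend on $\gamma$.

If $M\le M_H$, take $\Gamma'=1$. Otherwise let $u=\|f(\mathbf v)\|\ge0.9t$. Then $\|f_l-f(\mathbf v)\|\le u/9$, so $\|f_l\|\le2u$ and $\langle f_l,f_{l'}\rangle\ge3u^2/4$.

*Case $Mu^2\ge10\sqrt m\log n$.* This case covers all coarse $H$. Let $\Gamma'$ be the indicator involving $U$. Its threshold is below $u^2/2$, while $\mathbb EU\ge3u^2/4$. By (1), $\mathbb P(\Gamma'=0)\le C\sqrt m/(Mu^2)$, which gives (2).

*Case $Mu^2<10\sqrt m\log n$.* Here $H$ is fine and $Mt^2>\sqrt{m/\log n}$. It follows that
$$Ru^2\to\infty,\qquad Ru^2=o(m),\qquad u^2\log n\to0,\qquad \sqrt m/R\le4t^2\sqrt{\log n}.$$
We check three events.

First, $\mathbb E\|S\|^2\le CRm+4R^2u^2\le C'Rm$. Choose $A'$ so that $\|S\|^2\le A'Rm$ has probability at least $3/4$.

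Second, $S$ involves at most $2DR$ independent responses, each falling in a given bin with probability at most $C/m$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every bin receives at most $C(R/m+\log n)$ of them. Then
$$\kappa\sup_{\mathbf y}|\langle S,\phi(\mathbf y)\rangle|\le C\kappa(R+m\log n)=o(1).$$

Third, let $\bar f=R^{-1}\sum_{l=R+1}^{2R}f_l$. The variable $\langle S,\bar f\rangle$ has mean at least $3Ru^2/4$ and variance at most $CRu^2$. So $\langle S,\bar f\rangle\ge0.7Ru^2\ge Rt^2/2$ with probability $1-o(1)$.

Hence $\mathcal G'=\mathcal G\cap\{\langle S,\bar f\rangle\ge Rt^2/2\}$ has probability at least $1/2$. On $\mathcal G'$, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\mathbb E[\Lambda|S]\ge\exp\big(-z/4+z/2-4\kappa^2R\|S\|^2u^2\big)\ge\exp(-Cu^2\log n)\ge\tfrac12 .$$
The factors of $\Lambda$ are conditionally independent, with means at least $1/2$ and variances at most $C\kappa^2\|S\|^2$. Therefore
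$$\frac{\mathbb E[\Lambda^2|S]}{\mathbb E[\Lambda|S]^2}\le\exp\big(C\kappa^2R\|S\|^2\big)\le n^{C\gamma^2}.$$
Since $Mt^2\le13\sqrt m\log n$, the variable $\Gamma'=\mathbf 1_{\mathcal G'}\Lambda/(2\mathbb E[\Lambda|S])$ satisfies (2).

**Step 3: summation.** Since $\Delta\le L$ and $n\varepsilon^2\to\infty$, Chebyshev's inequality gives $\sum_i\Delta(\mathbf x_i)^2\ge n\varepsilon^2/2$ with probability $1-o(1)$. Condition on such covariates. The points counted in $W_-$ contribute at most $n\varepsilon^2/4$ to this sum.

Suppose first that the other points with $\Delta<2Dt_{H_1}$ contribute at least $n\varepsilon^2/8$. As $t_{H_1}\le C\tau_n$, there are at least $cn\varepsilon^2/\tau_n^2$ of them, and their baseline weights $1/n$ suffice.

Otherwise the points with $\Delta\ge2Dt_{H_1}$ contribute at least $n\varepsilon^2/8$. Since $t_1\ge L$, each of them satisfies $2Dt_H\le\Delta<2^{s+1}Dt_H$ for some $H\le H_1$. For each $H$, and each cell containing $N\ge1$ points with $\Delta\ge2Dt_H$, Lemma 9 provides a probe with $\Delta\ge t_H$ and $M\ge N/(2D)$. Select one such probe for each pair of a resolution and a cell. Summing over the selected probes,
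$$Z:=\sum Mt^2\ge cn\varepsilon^2\ge cn\rho_n^2=c\rho_n^{-(d_x+d_y)/(2s)} .$$

The sum $Z'=\sum Mt^2\Gamma'$ has mean at least $Z/4$. Its terms are independent within each of the $O(\log n)$ resolutions, and $\sqrt m\le C\rho_n^{-d_y/(2s)}$. By (2),
$$\operatorname{Var}(Z')/Z^2\le C\rho_n^{d_x/(2s)}n^{C\gamma^2}\log^2n ,$$
which tends to zero when $\gamma$ is small. So $W_+\ge Z'/(n\tau_n^2)\ge Z/(8n\tau_n^2)$ with probability $1-o(1)$. ∎

### A.2 PROOF OF PROPOSITION 5

**The class $\mathcal P_{\rm reg}$.** Take $H\asymp\rho_n^{-1/s}$. Let $\Psi$ list an orthonormal basis of the piecewise polynomials of degree at most $\ell$ on the cells. The vectors $\Psi(\mathbf x_i)\otimes\xi_i$ are i.i.d., with covariance at most $CI$ and dimension $O(H^{d_x+d_y})$. Let $T$ be the average of their inner products over distinct pairs.

Then $\mathbb ET=\|\Pi(r_xg)\|_2^2$, where $\Pi$ is the projection onto the tensor basis in $L^2(d\mathbf x\,d\mathbf y)$. Both $\|g\|_2$ and $\|r_xg\|_2$ are at most $\sqrt B\|\Delta\|$, and $\|g-\Pi g\|_2\le C\rho_n$. Using $\langle\Pi(r_xg),g\rangle=\|\Delta\|^2-\langle r_xg,g-\Pi g\rangle$, we obtain
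$$\|\Delta\|/\sqrt B-C\rho_n\le\sqrt{\mathbb ET}\le\sqrt B\,\|\Delta\| .$$
So $\mathbb ET\le\varepsilon^2/(16B)$ under the first hypothesis, and $\mathbb ET\ge\varepsilon^2/(4B)$ under the second. Lemma 8 gives $\operatorname{Var}T\le C(\rho_n^4+\mathbb ET/n)$. By Chebyshev's inequality, the threshold $\varepsilon^2/(8B)$ works.

**The class $\mathcal P_{\rm all}$.** Let $H_0$ be the largest power of two not exceeding $\min(\rho_n^{-1/s},n^{1/d_x})$, and let $I_{H_0}=\{1,\dots,n\}$. Proceed through $H=H_0,H_0/2,\dots,1$. Let $P$ be the orthogonal projection in $\mathbb R^{I_H}$ onto the evaluations of piecewise polynomials of degree at most $\ell$ on the cells, and put
$$T_H=\sum_{i\ne j\in I_H}P_{ij}\langle\xi_i,\xi_j\rangle .$$
Form $I_{H/2}$ by keeping each $i\in I_H$ independently with probability $P_{ii}$. These sets do not depend on the responses. Since $\operatorname{tr}P\le DH^{d_x}$, we have $\mathbb E|I_{H/2}|\le DH^{d_x}$.

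Let $Z_H=\sum_{i\in I_H}\Delta(\mathbf x_i)^2$, and let $F$ have rows $f(\mathbf x_i)$, $i\in I_H$. Given the covariates and $I_H$, the mean of $T_H$ is
$$\sum_{i\in I_H}(1-P_{ii})\|f(\mathbf x_i)\|^2-\|(I-P)F\|_F^2=\sum_{i\in I_H}(1-P_{ii})\Delta(\mathbf x_i)^2+O(|I_H|H^{-2s}).$$
The last sum is the conditional mean of $Z_H-Z_{H/2}$, whose conditional variance is at most $L^2Z_H$. By Lemma 8, the conditional variance of $T_H$ is at most $C(H^{d_x+d_y}+Z_H)$. Hence
$$\mathbb E|T_H-(Z_H-Z_{H/2})|\le C\big(H^{-2s}\,\mathbb E|I_H|+H^{(d_x+d_y)/2}+\sqrt n\|\Delta\|\big).$$

Sum over $H$. The differences telescope, $\mathbb EZ_{1/2}\le DL^2$, and $\mathbb E|Z_{H_0}-n\|\Delta\|^2|\le L\sqrt n\|\Delta\|$. By the choice of $H_0$, both $\sum_HH^{d_x-2s}$ and $H_0^{(d_x+d_y)/2}$ are $O(nH_0^{-2s})$. Thus $T=n^{-1}\sum_HT_H$ satisfies
$$\mathbb E\big|T-\|\Delta\|^2\big|\le C\big(\rho_n^2+n^{-2s/d_x}+\|\Delta\|\,n^{-1/2}\log n\big).$$
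Since $n^{-1/2}\log n=o(\rho_n)$, Markov's inequality shows that the error is below $\max(\|\Delta\|,\varepsilon)^2/4$ with probability at least $1-\alpha$. The threshold $\varepsilon^2/2$ therefore works. ∎

### A.3 PROOF OF THEOREM 1

**Statements 2 and 3.** Let $\bar\varepsilon$ be the stated rate, so that $\bar\varepsilon\le3\tau_n$. Run the test of Section 3.1 with $\varepsilon=4BK\bar\varepsilon$, where $K\ge1$ is a large constant. Proposition 5 gives the power. It also gives honesty when $\|\Delta\|\le K\bar\varepsilon$, since rejection then has probability at most $\alpha$.

If $\|\Delta\|>K\bar\varepsilon$, apply Proposition 4 with $K\bar\varepsilon$. With probability at least $1-\alpha/2$, we have $W_-\le C$ and $JW_+\ge cK^2$, with constants independent of $K$. On this event, all $J$ draws fall among the points counted in $W_-$ with probability
$$(1+W_+/W_-)^{-J}\le(1+JW_+/W_-)^{-1}\le\alpha/2$$
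for large $K$. Every other sample point has $\Delta>\min(K\bar\varepsilon/2,\tau_n)\ge\bar\varepsilon/3$. So the test is $\bar\varepsilon/3$-honest.

**Statement 1: construction.** We use Ingster's random signs. Fix nonzero smooth functions $a$ and $b$, compactly supported in the interiors of $\mathcal X$ and $\mathcal Y$, with $|a|,|b|\le1$ and $\int b=0$. Let $a=1$ at the center. For an integer $H$, let $a_q$ and $b_j$ be their copies rescaled to the $k=H^{d_x}$ cells and $m=H^{d_y}$ bins. From now on $t=c_0H^{-s}$. For a small constant $c_0\le1$, every function
$$g=t\sum_q\omega_q\sum_j\sigma_{qj}\,a_qb_j,\qquad\omega_q\in\{0,1\},\ \sigma_{qj}\in\{\pm1\},\tag{3}$$
satisfies the Hölder condition and $|g|\le t\le1/(2B)$. It defines a member of $\mathcal P_{\rm unif}$ with $\|\Delta\|^2=\|a\|_2^2\|b\|_2^2\,t^2\sum_q\omega_q/k$. Call cell $q$ *active* if $\omega_q=1$. The signs are independent and uniform.

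Give the test a Poisson$(2n)$ number of observations, and let it return $\emptyset$ if there are fewer than $n$. This preserves honesty and loses $o(1)$ in power. The data in different boxes (cell $\times$ bin) become independent.

Let $\Lambda_q$ be the likelihood ratio of an active cell, averaged over its signs, against an inactive one. Write $\mathbb E_0$ for expectation under the null, and put $\lambda=nt^2/(km)$. We claim that for integers $\nu\ge2$ with $\nu Bt\le1$ and $\lambda\nu^2\le c$,
$$\mathbb E_0\Lambda_q^\nu\le\exp(Cm\lambda^2\nu^2).\tag{4}$$
To see this, let $\beta_{qj}=ta_qb_j/p$. The Poisson exponential formula gives $\mathbb E_0\Lambda_q^\nu=\prod_j\mathbb Ee^{X_j}$, where
$$X_j=2n\int\Big[\prod_{l=1}^\nu(1+\sigma^l\beta_{qj})-1\Big]p=\sum_{i=2}^\nu E_i(\sigma^1,\dots,\sigma^\nu)\;2n\!\int\beta_{qj}^i\,p .$$
Here the $\sigma^l$ are independent signs and the $E_i$ are the elementary symmetric polynomials. The term $i=1$ vanishes because $\int b=0$. The $E_i$ are centered and orthogonal, with $|E_i|\le\binom\nu i$ and $\mathbb EE_i^2=\binom\nu i$. Also $|2n\int\beta_{qj}^ip|\le2B\lambda(Bt)^{i-2}$. Hence $\mathbb EX_j=0$, $|X_j|\le C\lambda\nu^2\le1$ and $\mathbb EX_j^2\le C\lambda^2\nu^2$. The bound $e^x\le1+x+x^2$ proves (4).

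Let $\eta=(1-2\alpha)/2$. It suffices to prove the lower bound for the larger term of $\varepsilon_{n,J}$.

**The term $\rho_n$.** Make all cells active and take $H=\lceil K\rho_n^{-1/s}\rceil$. For a large constant $K$, the quantity $km\lambda^2=n^2t^4/(km)$ is as small as we wish. By (4) with $\nu=2$, the mixture is within total variation $\eta$ of the null. The average power is then at most $\alpha+\eta<1-\alpha$, although $\|\Delta\|\ge c\rho_n$.

**The term $\tau_n/\sqrt J$, when it is at least $\rho_n$.** Take $H=\lceil\tau_n^{-1/s}\rceil$, so that $m\lambda^2\le1/\log n$ and $k\le n$. Since $t$ and $\lambda$ are polynomially small, (4) applies with $\nu=\lceil\log n\rceil+1$ and gives $\mathbb E_0\Lambda_q^\nu\le n^C$.

Activate the cells independently with probability $\pi\le1/2$. The data in cell $q$ then have density $1-\pi+\pi\Lambda_q$ relative to the null. For a large constant $K\ge1$, independent of $\pi$,
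$$\mathbb P(\Lambda_q>K)\le K^{1-\nu}\,\mathbb E_0\Lambda_q^\nu\le n^{-2}.$$
So with probability at least $1-1/n$, every cell has posterior probability at most $2\pi K$ of being active. Choose $\pi=\eta/(2KJ)$. Then $V$ meets an active cell with probability at most $\eta+1/n$. Since $\Delta=0$ on inactive cells, honesty implies
$$\mathbb P(V\neq\emptyset)\le\alpha+\eta+1/n .$$

It remains to check the separation. We have
$$J\le(\tau_n/\rho_n)^2\le(\tau_n/\rho_n)^{2+(d_x+d_y)/(2s)}=\tau_n^{-d_x/(2s)}/\sqrt{\log n}\le\sqrt k .$$
Thus $\pi k\to\infty$, and with probability $1-o(1)$ at least $\pi k/2$ cells are active. In that case $\|\Delta\|\ge c\tau_n/\sqrt J$. The test therefore does not detect $c\tau_n/\sqrt J$. ∎

### A.4 PROOF OF PROPOSITION 3

We match moments by duality, as in Lepski et al. (1999) and Wu and Yang (2016). Fix $\delta\in(0,1)$. Let $K=\lceil\log n\rceil$, let $\Omega=[K^{-2},1]\times[-\delta,\delta]$, and let $\lambda_0=c_1\delta/K^2$ for a small absolute constant $c_1$.

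Consider $P(\lambda,z)=\sum_{N=1}^K\lambda^NP_N(z)$ with $\deg P_N\le N$ and $|P|\le\lambda$ on $\Omega$. For $|z|\le\delta$, Chebyshev's extrapolation bound gives $|P/\lambda|\le C$ on $[0,1]$. Iterating Markov's polynomial inequality gives $|P_N(z)|\le C(2K^2)^{N-1}/(N-1)!$. Extrapolating $P_N$ to $z=1$ costs a factor of at most $(2/\delta)^N$. Hence $|P(\lambda_0,1)|\le C\lambda_0/\delta$, with $C$ absolute.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $\Omega$ with
$$\int e^{-\lambda}\lambda^Nz^j\,d\mu=e^{-\lambda_0}\lambda_0^N\quad(1\le N\le K,\ 0\le j\le N),\qquad\int\lambda\,d|\mu|\le C\lambda_0/\delta .$$
For small $c_1$ we have $|\mu|(\Omega)\le1$. Complete $\pi_0=\mu_+/2$ and $\pi_1=(\mu_-+\text{unit mass at }(\lambda_0,1))/2$ to probability measures by adding mass at $(0,0)$.

Take the smallest $H$ with $k\lambda_0\ge16n$, where $k=H^{d_x}$, so that $k\asymp n\log^2n$. Draw $(\lambda_q,z_q)$ independently from one of the two priors. Let $g=t\sum_qz_qa_q(\mathbf x)b(\mathbf y)$, with any $t\le c_0H^{-s}$. Let $r_x$ give the center of cell $q$ mass proportional to $\lambda_q$, and observe Poisson$(\lambda_q)$ responses there. Both priors have $\mathbb E\lambda_q\ge\lambda_0/4$. So with probability $1-o(1)$ this experiment supplies at least $n$ i.i.d. observations.

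The density of $N$ responses in a cell is a linear combination of the functions $e^{-\lambda}\lambda^Nz^j$, $j\le N$. The two mixtures for a cell therefore agree on $1\le N\le K$, and each gives $N>K$ probability at most $1/K!$. The full mixtures are within total variation $2k/K!=o(1)$.

Under $\pi_1$, with probability $1-o(1)$, the cells with $z_q=1$ carry a fraction at least $c_2^2\delta$ of $r_x$, with $c_2$ absolute. Then $\|\Delta\|\ge\varepsilon:=c_2\sqrt\delta\,t\|b\|_2$. Under $\pi_0$ we have $\sup\Delta\le\delta t\|b\|_2\le\kappa\varepsilon$, once $\delta\le c_2^2\kappa^2$. A test as in the statement would reject with probability at least $1-\alpha-o(1)$ under $\pi_1$ and at most $\alpha$ under $\pi_0$, which is impossible. Varying $t$ covers the stated range of $\varepsilon$. ∎

### A.5 PROOF OF THEOREM 6

Constants here may depend on $K$. Use (3) with all cells active, and take the largest $H$ for which $\|\Delta\|\ge K\rho_n$. Then $k\asymp n^{2d_x/(4s+d_x+d_y)}$ and $km\lambda^2\le C$. Give each stage an independent Poisson$(2n)$ sample.

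Given the first sample, the signs are independent, with means
$$z_{qj}=\tanh\sum_{i\in\text{box }(q,j)}\operatorname{artanh}\beta_{qj}(\mathbf x_i,\mathbf y_i).$$
Given the signs and the box count $N_{qj}$, the summands are i.i.d. and bounded by $Ct$. Their mean is $O(t^2)$, because $\int\beta_{qj}p=0$. By Hoeffding's inequality and Poisson tail bounds, with probability $1-o(1)$ all boxes and cells satisfy
$$|z_{qj}|\le Ct\sqrt{N_{qj}\log n}+Ct^2N_{qj},\qquad t^2N_{qj}\le1,\qquad\sum_jN_{qj}\le C(n/k+\log n).$$
On this event, $\sum_jz_{qj}^2\le C(m\lambda+t^2)\log^2n$ for every cell $q$.

Let $Q$ be the conditional law of the second sample given the first stage. Let $Q_V$ be the same law with the cells meeting $V$ made inactive. Since $Q_V$ is a mixture of members with $\Delta=0$ on $V$, the second-stage test rejects under it with probability at most $\alpha$. With $\lambda_{qj}=2n\int\beta_{qj}^2p\le2B\lambda$,
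$$1+\chi^2(Q\|Q_V)=\prod_{q\text{ meeting }V}\ \prod_j\big(\cosh\lambda_{qj}+z_{qj}^2\sinh\lambda_{qj}\big)\le\exp\big(CJ(m\lambda^2+\lambda t^2)\log^2n\big).$$
Here $m\lambda^2\le C/k$ and $\lambda t^2=km\lambda^2/n\le C/n$. If $J\le c_K\min(k,n)/\log^2n$ with $c_K$ small, the total variation between $Q$ and $Q_V$ is at most $(1-2\alpha)/2$. The average power is then at most $1/2+o(1)<1-\alpha$. ∎

### A.6 PROOF OF THEOREM 7

**Reduction to a prior.** Consider randomized rules that return a set of at most $J$ sample indices. They form a convex, weak\*-compact subset of a finite power of $L^\infty$ on the sample space. Each honesty constraint and each power function is affine and weak\*-continuous. By the minimax theorem (Fan, 1953), the best worst-case power of an honest rule equals the infimum, over finitely supported priors on $\mathcal A$, of the best average power. Fix such a prior, and let $Q$ be the resulting law of the sample.

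**The rule.** Let $q_i$ be the conditional density under $Q$ of $\mathbf y_i$, given all covariates and the earlier responses. Set it equal to $p(\cdot|\mathbf x_i)$ where it is undefined. Put
$$e_i=\frac{q_i(\mathbf y_i)}{p(\mathbf y_i|\mathbf x_i)},\qquad\Lambda_i=\prod_{j\le i}e_j,\qquad T=\inf\{i:\Lambda_i\ge1/\eta\}.$$
Flag index $i$ with probability $(1-1/e_i)_+$, using independent randomness. If $T\le n$ and at most $J$ of the indices $i\le T$ are flagged, return their covariates. Otherwise return $\emptyset$.

**Honesty.** Take any member of $\mathcal P$ and condition on the covariates. Call $i$ *wrong* if $r(\cdot|\mathbf x_i)$ and $p(\cdot|\mathbf x_i)$ define different distributions. Let $\Lambda_i'$ equal $\Lambda_i$ until a wrong index is flagged, and zero from that step on.

If $i$ is not wrong, then $\mathbb E[e_i\mid\text{past}]=1$. If $i$ is wrong, then
$$\mathbb E\big[e_i\mathbf 1\{i\text{ not flagged}\}\mid\text{past}\big]=\mathbb E[\min(e_i,1)\mid\text{past}]\le1 .$$
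So $\Lambda'$ is a nonnegative supermartingale starting at 1. Ville's maximal inequality gives
$$\mathbb P(T\le n\text{ and no wrong }i\le T\text{ is flagged})\le\eta .\tag{5}$$
This proves honesty.

**Power.** Let $Q_0$ have the same covariate law as $Q$, with responses drawn from $p$. It is a mixture of null laws, and $\Lambda_n=dQ/dQ_0$. If $\varphi$ is the given test, then
$$Q(T>n)\le\mathbb E_Q(1-\varphi)+\eta^{-1}\mathbb E_{Q_0}\varphi\le\eta^2+\eta .$$
By (5), the probability that $T\le n$ and no index $i\le T$ is flagged is at most $\eta$.

It remains to bound the number of flags. Let $h_i=1-\int\sqrt{q_i\,p(\cdot|\mathbf x_i)}$. Under $Q$, the conditional probability of flagging $i$ is the total variation distance between $q_i$ and $p(\cdot|\mathbf x_i)$, which is at most $\sqrt{2h_i}$. Also
$$\mathbb E_Q[\Lambda_i^{-1/2}\mid\text{past}]=\Lambda_{i-1}^{-1/2}(1-h_i),$$
and $\Lambda_{i-1}^{-1/2}\ge\sqrt\eta$ for $i\le T$. Telescoping gives $\mathbb E_Q\sum_{i\le T\wedge n}h_i\le\eta^{-1/2}$. By Cauchy–Schwarz, the expected number of flags up to $T\wedge n$ is at most $\sqrt{2n}\,\eta^{-1/4}\le\eta J$. This number exceeds $J$ with probability at most $\eta$. The average power is thus at least $1-3\eta-\eta^2\ge1-\alpha$.

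**The order $\sqrt n$.** Let $\mathcal X=\mathcal Y=[0,1]$, let $p=1$, and let $h(y)=\pm1$ on the two halves of $\mathcal Y$. Let $\mathcal A$ consist of the single alternative with uniform covariates and $r=1+\varepsilon h$, where $\varepsilon=K/\sqrt n$. For a large $K=K(\alpha)$, thresholding $\sum_ih(y_i)$ meets the hypothesis of the theorem.

Now split $\mathcal X$ into $k$ equal cells. In each cell independently, set $r=1+h$ with probability $\varepsilon$, and $r=1$ otherwise. As $k\to\infty$, the covariates occupy distinct cells with probability tending to one. On that event the mixture coincides with the law under $\mathcal A$, and every cell has posterior probability at most $2\varepsilon$ of being misfitted. An honest test therefore has power at most $\alpha+2\varepsilon J$ on $\mathcal A$. Power $1-\alpha$ forces $J\ge(1-2\alpha)\sqrt n/(2K)$. ∎
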